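# One-Sided Extrapolation Provably Accelerates Multiplicative Updates: Tight Iteration Complexity and Application to β-NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of block multiplicative updates (MU) for multi-convex problems, with and without the one-sided extrapolation of Hien, Leplat and Gillis. Suppose the variables are kept above a small floor $\varepsilon$. Up to powers of $\log(1/\varepsilon)$, which we also determine, MU need $\Theta(\delta^{-4})$ iterations to reach a $\delta$-KKT point, and one-sided extrapolation lowers this to $\Theta(\delta^{-8/3})$. Two-sided extrapolation with any constant parameter in $[0,1]$ needs $\Omega(\delta^{-3})$ iterations, so taking the positive part of the momentum strictly improves the worst case. Without a floor, MU may never approach a KKT point, however much they are damped, whereas damped MU with one-sided extrapolation need $O(\delta^{-3})$ iterations. The upper bounds apply to nonnegative matrix factorization with the $\beta$-divergence ($\beta$-NMF).

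## 1. Introduction

This paper is about the number of multiplicative updates needed to solve
$$\min_{x\in\mathbb R^n,\ x\ge\varepsilon} f(x). \tag{1.1}$$
The variables are partitioned into blocks $I_1,\dots,I_s$. On the positive orthant, $f$ is differentiable, bounded below and convex in each block. We call $\varepsilon\ge0$ the *floor*.

Given a splitting $\nabla f=D-N$ with $D>0$ and $N\ge0$, the multiplicative updates (MU) visit the blocks cyclically and set $x_j\leftarrow\max(\varepsilon,x_jN_j/D_j)$. Hien, Leplat and Gillis [13] proposed to apply this update at the point
$$\hat x^t=x^t+\alpha_t\,[x^t-x^{t-1}]_+, \tag{1.2}$$
where the positive part keeps $\hat x^t$ feasible. They call the resulting method MUe. They proved subsequential convergence under a summability condition, observed a consistent speed-up, and left the iteration complexity open.

### 1.1. Application to β-NMF

For $X\ge0$, a rank $r$ and $\beta\in[1,2]$, $\beta$-NMF is the two-block problem
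$$\min_{W\ge\varepsilon,\,H\ge\varepsilon}\ \sum_{i,l}d_\beta(X_{il},Y_{il}),\qquad Y=WH,\qquad d_\beta(x,y)=\int_x^y(\tau-x)\tau^{\beta-2}d\tau, \tag{1.3}$$
where $W$ has $r$ columns. The classical MU [11, 16] use the following splitting for $H_{kl}$, and the symmetric one for $W$:
$$D_{kl}=\sum_iW_{ik}Y_{il}^{\beta-1},\qquad N_{kl}=\sum_iW_{ik}X_{il}Y_{il}^{\beta-2}. \tag{1.4}$$
In practice $\varepsilon$ is the machine precision, so we look for bounds that depend on it only logarithmically.

### 1.2. Previous works

The known weakness of MU is that a tiny entry with a negative partial derivative hardly moves [12]. Lin [17] and Chi and Kolda [8] modify the update of such entries. Takahashi and Hibi [19] prove subsequential convergence with a floor, and their bounds on the iterates, like the constants in [13], depend on powers of $1/\varepsilon$.

Existing rates do not measure this weakness. The rate in [15] for the EM algorithm bounds a divergence between consecutive iterates, and such quantities can be small far from every KKT point [7]. The complexity bounds in [18] require majorizers with a Lipschitz gradient.

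Without a floor, entropic mirror descent can accumulate at non-KKT points [9], and multiplicative weights can need exponential time in potential games [2]. The closest analogue of our positive results is [3], where truncation at zero turns an exponential lower bound for regret matching into a polynomial upper bound.

Inertial block methods [14, 21] have convergence guarantees, but no better complexity exponent than their non-inertial versions. There are general obstacles to such a gain. Gradient descent is already optimal for smooth nonconvex problems in high dimension [5], and relative smoothness alone does not allow acceleration even for convex problems [1, 10].

### 1.3. Contribution and outline of the paper

Let $\Lambda=\log(1/\varepsilon)$. We prove the following worst-case iteration counts for reaching a $\delta$-KKT point, in fixed dimension.

| Extrapolation | Small floor | No floor, damping allowed |
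|---|---|---|
| none | $\Theta(\Lambda^2\delta^{-4})$ | $\infty$ |
| two-sided, any constant $\alpha\in[0,1]$ | $\Omega(\delta^{-3})$ | not studied |
| one-sided, $\alpha=1$ | $\Theta(\Lambda^{2/3}\delta^{-8/3}+\Lambda^2\delta^{-2})$ | $O(\delta^{-3})$ |

The upper bounds in the last row also hold for the parameter sequences used in [13]. To our knowledge, this is the first proof that extrapolation improves the exponent with which MU reach KKT points of nonconvex problems.

Here is an informal explanation of the exponent $8/3$. Over $T$ iterations, the iterates move at average speed $O(T^{-1/2})$. Consider a tiny entry whose partial derivative oscillates around zero with amplitude $\delta$ and period $P$. It violates the KKT conditions half of the time, yet under MU it returns to its starting value after each period.

The positive part in (1.2) rectifies this oscillation, so the entry drifts upwards at relative rate $\delta P$. Keeping it tiny then requires a second oscillation, of amplitude $\delta P$ and period $\Lambda/(\delta P)$. The two oscillations have speeds $\delta/P$ and $(\delta P)^2/\Lambda$, and the larger of these is at least $\delta^{4/3}\Lambda^{-1/3}$.

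The results have three limits.

- We replace the summability condition of [13] by an explicit correction factor, which equals one when $D$ is constant.
- The hard instances are smooth two-block problems of the form (1.1). They are not NMF instances.
- The comparison is among multiplicative methods. Projected gradient descent needs $O(\delta^{-2})$ iterations when a Lipschitz constant is available.

Section 2 gives the setting. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats $\beta$-NMF and shows that the local gain is limited to a factor of about two. The lemmas are proved in Appendix A.

**Notation.** We write $[a]_\pm=\max(\pm a,0)$, and operations on vectors are entrywise. The positive constants $c$ and $C$ may change from line to line. They depend only on $n$ and on the constant $L$ of Assumption 2.3.

## 2. Preliminaries

### 2.1. Multiplicative majorizers

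Let $\psi_p(\tau)=(\tau^p-1)/p$ and $\psi_0=\log$. For fixed $\tau>0$, this is nondecreasing in $p$.

**Definition 2.1.** The splitting $\nabla f=D-N$ is *majorizing* on a set $\mathcal R$ if there is $\beta\in[1,2]$ such that
$$f(x)\le f(y)+\sum_{j\in I}y_j\big[D_j(y)\psi_\beta(x_j/y_j)-N_j(y)\psi_{\beta-1}(x_j/y_j)\big] \tag{2.1}$$
for every block $I$, every $y\in\mathcal R$ and every $x>0$ that agrees with $y$ outside $I$.

The MU minimize the right-hand side over $x\ge\varepsilon$. For (1.4), it is the Jensen majorizer of [11, Theorem 1]. For $\beta=2$, it equals
$$f(y)+\langle\nabla f(y),x-y\rangle+\sum_{j\in I}\frac{D_j(y)(x_j-y_j)^2}{2y_j}. \tag{2.2}$$

### 2.2. Approximate KKT points

NMF has a scaling invariance that general problems lack. To treat both cases together, we use a mass function $m$, its gradient $\omega=\nabla m$, and scales $\sigma_j$.

- *Plain setting:* $m(x)=\sum_jx_j$ and $\omega_j=\sigma_j=1$.
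- *NMF setting:* $m(W,H)=\sum_{i,l}Y_{il}$. The variable $H_{kl}$ has $\omega=\|W_{:k}\|_1$ and $\sigma=\|H_{k:}\|_1$. For $W_{ik}$ these two values are exchanged.

A *block segment* joins two points $x,x'$ that differ in one block only. Its *length* is $\sum_j\omega_j|x'_j-x_j|$, which is well defined because $\omega_j$ does not depend on the block of $j$.

**Definition 2.2.** A feasible point $x$ is a *$\delta$-KKT point* if
$$\sigma_j(x)\nabla_jf(x)\ge-\delta\ \text{ for all } j,\qquad\text{and}\qquad\sum_j(x_j-\varepsilon)\,|\nabla_jf(x)|\le\delta. \tag{2.3}$$

For $\delta=0$ these are the KKT conditions. In NMF, the factor $\sigma$ amounts to differentiating with respect to $H_{kl}$ after scaling row $k$ of $H$ to unit sum, and likewise for $W$.

### 2.3. Standing assumption

Let $\mathcal S=\{x>0: x\ge\varepsilon,\ f(x)\le f(x^0)+1\}$. Let $\mathcal R$ consist of the points obtained from a point of $\mathcal S$ by multiplying the entries of one block by factors in $[1,2]$.

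**Assumption 2.3.** There is $L\ge f(x^0)+1-\inf f$ such that the following hold on $\mathcal R$.

- **(A1)** The splitting is majorizing, each $D_j$ is nondecreasing in the variables of its own block, and
$$m\le L,\qquad D_j\le L\omega_j,\qquad\sum_j\omega_j^2x_j/D_j\le L.$$
- **(A2)** We have $N_j\le L\omega_j$, $\sigma_j\omega_j\le L$ and $\sum_jx_j/\sigma_j\le L$. Along every block segment parametrized by length, each $F\in\{D,N,\omega\}$ is Lipschitz, and $\sigma_j|F_j'|+F_j|\sigma_j'|\le L$ almost everywhere.

For example, take the plain setting, and suppose that $f$ has a Lipschitz gradient and bounded level sets. By (2.2), the assumption holds when $D$ is a large enough constant.

In the plain setting, block convexity shows that changing one block of a $\delta$-KKT point in $\mathcal S$ lowers $f$ by at most $(L+1)\delta$. Such a point is therefore an approximate coordinate-wise minimizer in the sense of [13].

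## 3. Iteration complexity of MUe

### 3.1. Description of the method

We allow a damping parameter $\lambda\ge0$ and put
$$A=D+\lambda\omega,\qquad B=N+\lambda\omega,\qquad\kappa=1+\lambda.$$
The usual updates have $\lambda=0$.

> **Algorithm 1 (MUe).** Choose positive feasible points $x^{-1},x^0$ and parameters $\alpha_t\in[0,1]$.
>
> For $t=0,1,\dots$, set $v^t=[x^t-x^{t-1}]_+$, and for $i=1,\dots,s$ do the following.
>
> 1. Let $x^{t,i}$ equal $x^{t+1}$ on the blocks before $I_i$ and $x^t$ on the others.
> 2. Let $\bar y^{t,i}$ be $x^{t,i}$ with block $I_i$ replaced by that of $x^t+v^t$.
> 3. For $j\in I_i$, set $\pi_j^t=\min\{1,A_j^{t-1}/A_j(\bar y^{t,i})\}$ and $\hat x_j^t=x_j^t+\alpha_t\pi_j^tv_j^t$.
> 4. Let $y^{t,i}$ be $x^{t,i}$ with block $I_i$ replaced by that of $\hat x^t$.
> 5. For $j\in I_i$, set $A_j^t=A_j(y^{t,i})$, $B_j^t=B_j(y^{t,i})$ and $x_j^{t+1}=\max(\varepsilon,\hat x_j^tB_j^t/A_j^t)$.

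At $t=0$, $A_j^{t-1}$ means $A_j(x^0)$. We require $\sum_jA_j(x^0)(v_j^0)^2/(2x_j^0)\le1$, which holds for the usual choice $x^{-1}=x^0$. Taking $\alpha_t=0$ and $\lambda=0$ gives MU exactly.

The factor $\pi_j^t$ compensates for an increase in the curvature of the majorizer. It plays the role of the ratio of consecutive Lipschitz constants in [14, 21]. The method uses no restarts and no values of $f$.

### 3.2. Complexity bounds

For $\theta\in[0,1]$, define
$$\mathcal T(\theta)=\Lambda^{2/3}\delta^{-8/3}+\Lambda^2\delta^{-2}+\theta^4\Lambda^2\delta^{-4}.$$

**Theorem 3.1 (positive floor).** Let Assumption 2.3 hold, with $0<\varepsilon\le1/e$, $\lambda=0$ and $\delta\in(0,1]$. Suppose that $T\ge C\,\mathcal T(\theta)$ and that $\alpha_t\ge1-\theta$ for $t\ge T$. Then at least half of the iterates $x^T,\dots,x^{2T-1}$ are $\delta$-KKT points.

**Theorem 3.2 (no floor).** Let Assumption 2.3 hold, with $\varepsilon=0$, $\delta\in(0,1]$ and $\alpha_t\ge1-4/t$ for $t\ge1$. Put $\Lambda_0=\max\{1,\log(1/\min_jx_j^0)\}$, and take $\lambda=C_0/\delta$ for a suitable constant $C_0$. If $T\ge C(\delta^{-3}+\Lambda_0\delta^{-1})$, then at least half of the iterates $x^T,\dots,x^{2T-1}$ are $\delta$-KKT points.

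We comment on the parameters before giving the proofs.

- The case $\theta=1$ covers MU and gives $O(\Lambda^2\delta^{-4})$.
- Nesterov's sequence and $\alpha_t=(t-1)/t$, the two sequences in [13], both satisfy $\alpha_t\ge1-4/t$. Taking $\theta=4/T$ gives $O(\mathcal T(0))$ for them.

The proofs use two lemmas. Put $x^{t,s+1}=x^{t+1}$, and let $\ell_t$ be the total length of the segments $[x^{t,i},x^{t,i+1}]$. Let $\Gamma_t$ be the union of these segments and of the segments $[x^{t,i},y^{t,i}]$ and $[x^{t,i},\bar y^{t,i}]$. This connected set contains every point used in iteration $t$.

**Lemma 3.3 (length).** Under (A1), we have $\Gamma_t\subseteq\mathcal R$ and
$$\sum_{t<T}\ell_t\le C\big(1+\sqrt{T/\kappa}\big). \tag{3.1}$$
For $t\ge1$, the total length of $\Gamma_t$ is at most $C(\ell_{t-1}+\ell_t)$. If (A2) also holds, then
$$\sum_j(x_j^t-\varepsilon)|\nabla_jf(x^t)|\le C\kappa(\ell_{t-1}+\ell_t). \tag{3.2}$$

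For $j\in I_i$, let $g_j^k$ and $\mu_j^k$ be the values of $\sigma_j\nabla_jf$ and $\sigma_jB_j$ at $y^{k,i}$. Since $\hat x^k\ge x^k$, extrapolation never speeds up a decrease. Whenever $\mu_j^k>0$,
$$\log\frac{x_j^{k+1}}{x_j^k}\ \ge\ \log\frac{B_j^k}{A_j^k}\ \ge\ 1-\frac{A_j^k}{B_j^k}=-\frac{g_j^k}{\mu_j^k}. \tag{3.3}$$
It does speed up an increase.

**Lemma 3.4 (growth).** The following holds for every small enough constant $c_1$. Let $P$ be an integer with $1\le P\le\min\{1/\theta,\sqrt{\kappa/\delta}\}$. Let $t\ge1$ and $t'=t+P-1$, and let $\alpha_k\ge1-\theta$ for $k\ge t$. Suppose that
$$\sum_{k=t-1}^{t'}\ell_k\le c_1\delta \tag{3.4}$$
and that $\sigma_j(x^t)\nabla_jf(x^t)<-\delta$. Then $g_j^{t'}\le-\delta/2$, $\ \delta/2\le\mu_j^{t'}\le L^2\kappa$, and
$$\log\frac{x_j^{t'+1}}{x_j^{t'}}\ \ge\ \frac{c\,\delta P}{\sqrt{\kappa\,\mu_j^{t'}}}. \tag{3.5}$$

Both theorems start from the same count. Let $\mathcal L=\sum_{t<3T}\ell_t$, and let $P\le T$ be as in Lemma 3.4. At most $(P+1)\mathcal L/(c_1\delta)$ indices $t\in[T,2T)$ violate (3.4). By (3.2), at most $C\kappa\mathcal L/\delta$ of the others violate the second condition in (2.3).

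Let $G_j$ be the set of indices $t+P-1$ such that $t\in[T,2T)$ satisfies (3.4) and $\sigma_j(x^t)\nabla_jf(x^t)<-\delta$. The number of $t\in[T,2T)$ for which $x^t$ is not a $\delta$-KKT point is then at most
$$\frac{C(P+\kappa)\mathcal L}{\delta}+\sum_j|G_j|. \tag{3.6}$$

*Proof of Theorem 3.1.* Here $\kappa=1$ and $\mathcal L\le C\sqrt T$. Take
$$P=\big\lfloor\min\{1/\theta,\ \delta^{-1/2},\ (\Lambda/\delta)^{1/3}\}\big\rfloor,\qquad\rho=\delta P\le\sqrt\delta.$$
Fix $j$ and a small $\eta>0$, to be chosen below.

We cover $G_j$ greedily by disjoint intervals $J=[t_1,t_2]$. Let $t_1$ be the first element of $G_j$ not yet covered, and put $\mu=\mu_j^{t_1}$. Let $t_2<3T$ be the largest index such that
$$t_2=t_1\qquad\text{or}\qquad\sum_{k=t_1-1}^{t_2}\ell_k\le\eta\rho\sqrt\mu.$$

By (A2), the functions $\sigma_jN_j$ and $\sigma_j\nabla_jf$ are $2L$-Lipschitz with respect to length. Moreover $g_j^{t_1}<0$, and $\rho\sqrt\mu\le\sqrt2\,\mu$ because $\mu\ge\delta/2$. For small $\eta$, it follows that
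$$\mu/2\le\mu_j^k\le2\mu\qquad\text{and}\qquad g_j^k\le C\eta\rho\sqrt\mu\qquad(k\in J).$$
By (3.3), each step in $J$ lowers $\log x_j$ by at most $C\eta\rho/\sqrt\mu$. By (3.5), each step in $G_j\cap J$ raises it by at least $c\rho/\sqrt\mu$.

Since $m\le L$, all entries lie in $[\varepsilon,L/\varepsilon]$. The total increase of $\log x_j$ over $J$ is therefore at most $C\Lambda$, and
$$|G_j\cap J|\le\frac{C\Lambda\sqrt\mu}{\rho}+C\eta|J|.$$

For every interval except possibly the last, maximality gives $\eta\rho\sqrt\mu<\sum_{k=t_1-1}^{t_2+1}\ell_k$. Each $\ell_k$ occurs in at most three of these sums. For the last interval we use $\mu\le L^2$. Summing over the intervals gives
$$|G_j|\le\frac{C\Lambda\mathcal L}{\eta\rho^2}+\frac{C\Lambda}{\rho}+C\eta T,$$
with $C$ independent of $\eta$. Choose $\eta$ so that $nC\eta\le1/4$. Then (3.6) is at most
$$\frac T4+C\sqrt T\Big(\frac P\delta+\frac{\Lambda}{\delta^2P^2}\Big)\ \le\ \frac T4+C\sqrt T\,\big(\Lambda^{1/3}\delta^{-4/3}+\Lambda\delta^{-1}+\theta^2\Lambda\delta^{-2}\big).$$
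This is at most $T/2$ when $T\ge C\,\mathcal T(\theta)$. ∎

*Proof of Theorem 3.2.* Let $C_0\ge1$ and $P=\lfloor\sqrt{\kappa/\delta}\rfloor$. For $T$ as in the statement, Lemma 3.4 applies with $\theta=4/T$.

Since $\nabla_jf\le D_j\le L\omega_j$, inequality (3.3) shows that each step lowers $\log x_j$ by at most $L/\lambda$. Up to time $3T$, all entries are therefore at least $\underline x=\exp(-\Lambda_0-3LT/\lambda)$, and hence at most $L/\underline x$.

By (3.5), each step in $G_j$ raises $\log x_j$ by at least $c\sqrt{\delta/\kappa}$. Thus
$$|G_j|\le C\sqrt{\kappa/\delta}\,\Big(\Lambda_0+\frac T\kappa\Big)=C\Lambda_0\sqrt{\kappa/\delta}+\frac{CT}{\sqrt{\kappa\delta}},$$
with $C$ independent of $C_0$. Fix $C_0$ so that the last term is at most $T/(4n)$. Then $P$ and $\kappa$ are $O(1/\delta)$, and $\mathcal L\le C(1+\sqrt{T\delta})$. So (3.6) is at most
$$T/4+C\big(\Lambda_0\delta^{-1}+\delta^{-2}+\delta^{-3/2}\sqrt T\big)\le T/2.\qquad∎$$

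## 4. Lower bounds

In this section we work in the plain setting with a constant parameter $\alpha_t=\alpha\in[0,1]$. The *two-sided method* is Algorithm 1 with $x^t-x^{t-1}$ in place of $v^t$ in the definition of $\hat x^t$.

**Theorem 4.1.** There are absolute constants $n$, $L$, $c$ and $\delta_0$ with the following property. In each case below, there are a two-block problem in $n$ variables that satisfies Assumption 2.3, and admissible initial points, for which the stated conclusion holds.

- **(a)** Let $\delta\le\delta_0$, $0<\varepsilon\le\delta^5$ and $\lambda=0$. No iterate of Algorithm 1 with $t\le c\,\mathcal T(1-\alpha)$ is a $\delta$-KKT point.
- **(b)** Under the same conditions, no iterate of the two-sided method with $t\le c\,\delta^{-3}$ is a $\delta$-KKT point. Its extrapolated points are all feasible.
- **(c)** Let $\varepsilon=0$, and let $\alpha=0$ or $\lambda=0$. Then $x^0\ge c$, and no iterate of Algorithm 1 is a $\delta_0$-KKT point.

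Part (a) shows that Theorem 3.1 is sharp simultaneously in $\delta$, $\Lambda$ and $\alpha$. Part (b) does not depend on how the two-sided method would restore feasibility. Part (c) shows that Theorem 3.2 needs both damping and extrapolation, and is close in spirit to the examples in [9].

As in [6], we prescribe a trajectory and then interpolate an objective. The next lemma says that any slow signal can be realized as the partial derivatives of four tiny variables.

**Lemma 4.2 (realization).** There are absolute constants $n$, $L$, $M\ge8$, $K_0$ and $c_0$ with the following property. Let $\alpha\lambda=0$, $\varepsilon\le1/2$, $K=K_0\kappa$ and $0\le b\le\infty$. Let $h>0$ and $\xi\in\mathbb R^4$ be smooth functions on $[-2,b+2]$ such that
$$-c_0h\le h'\le0,\quad|h''|,|h'''|\le h,\quad\int h^2\le c_0^2,\quad\|\xi\|\le c_0,\quad\|\xi'\|,\|\xi''\|,\|\xi'''\|\le h.$$
Define
$$\zeta^t=\xi(t/K)+\lambda\,\frac{\xi(t/K)-\xi((t-1)/K)}{1+\xi((t-1)/K)}.$$
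Let the feasible vectors $z^t\in\mathbb R^4$ satisfy
$$z^{t+1}=\max\Big(\varepsilon,\ \hat z^t\Big(1-\frac{\zeta^{t+1}}{M+\lambda}\Big)\Big), \tag{4.1}$$
where $\hat z^t$ is the one-sided or two-sided extrapolation of $z^t$. Suppose that $0<z^t\le h(t/K)/K_0^2$ for $-1\le t\le Kb+1$.

Then there are a two-block problem satisfying Assumption 2.3 and a run of the corresponding method with the following properties for $0\le t\le Kb$:

- four entries of $x^t$ equal $z^t$, and the corresponding partial derivatives of $f$ at $x^t$ equal $\zeta^t$;
- all other entries of $x^t$ and $\hat x^t$ lie in $[1/2,3/2]$.

*Proof of Theorem 4.1.* Fix a smooth $1$-periodic function $S:\mathbb R\to[0,1]$ with $S=0$ on $[0,1/2]$ and $S=1$ on $[0.6,0.9]$. For every $a$, either $S(a)=0$ or $S(a+1/2)=0$.

We use the following fact, which follows by unrolling the recursion.

$(*)$ Suppose that $y_0=0$ and $y_{t+1}\le[y_t+d_{t+1}]_+$. If $(d_t)$ is $P$-periodic, has nonpositive sum over a period, and is bounded above by $\bar d\ge0$, then $y_t\le P\bar d$ for all $t$.

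**(a)** Let $\theta=1-\alpha$ and $\bar\rho=\min\{\sqrt\delta,\delta/\theta\}$. For an integer $P\ge5$, put
$$\rho=\min\{\delta P,\bar\rho\}\ge\delta,\qquad\Pi=\lfloor\Lambda/(4\rho)\rfloor.$$
Index the four signals by $k,l\in\{0,1\}$, and set
$$\xi_{kl}(t/K)=-2\delta+40\delta\,S\Big(\frac tP+\frac k2\Big)+40M\rho\,S\Big(\frac t\Pi+\frac l2\Big).$$
At every time, one of them equals $-2\delta$. Start from $z^{-1}=z^0=\varepsilon$. Fix one coordinate, and let $q_t=[z^t/z^{t-1}-1]_+$, so that $\hat z^t/z^t=1+\alpha q_t/(1+q_t)$.

First, $q_t\le\bar\rho$ for all $t$. Indeed, if $q_t\le\bar\rho$, then
$$q_{t+1}\le\frac{\alpha\bar\rho}{1+\bar\rho}+\frac{4\delta}M=\bar\rho-\frac{\bar\rho(\bar\rho+\theta)}{1+\bar\rho}+\frac{4\delta}M\le\bar\rho, \tag{4.2}$$
because $\bar\rho(\bar\rho+\theta)\ge\delta$ and $M\ge8$.

Second, (4.1) gives
$$q_{t+1}\le\Big[q_t+\frac\delta M\Big(4-40\,S\Big(\frac{t+1}P+\frac k2\Big)\Big)\Big]_+.$$
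In each period, $S=1$ at no fewer than $0.3P-1$ indices. So $(*)$ gives $q_t\le\delta P$, and hence $q_t\le\rho$.

Third, $y_t=\log(z^t/\varepsilon)$ now satisfies
$$y_{t+1}\le\Big[y_t+2\rho-40\rho\,S\Big(\frac{t+1}\Pi+\frac l2\Big)\Big]_+.$$
By $(*)$, $y_t\le2\rho\Pi\le\Lambda/2$, that is, $z^t\le\sqrt\varepsilon$.

The first three derivatives of $\xi$ are bounded by the constant $h=C(\delta/P+\rho^2/\Lambda)$. Since $\varepsilon\le\delta^5$ and $h\ge\delta^2/\Lambda$, we have $\sqrt\varepsilon\le h/K_0^2$ when $\delta_0$ is small. Lemma 4.2 thus applies with $b=c/h^2$, and no iterate with $t\le c/h^2$ is a $\delta$-KKT point.

The choice $P=\lceil(\Lambda/\delta)^{1/3}\rceil$ gives $h^{-2}\ge c\Lambda^{2/3}\delta^{-8/3}$. The choice $P=\lceil\delta\Lambda/\bar\rho^2\rceil$ gives $h^{-2}\ge c\Lambda^2\max\{\delta^{-2},\theta^4\delta^{-4}\}$. The better of the two proves (a).

**(b)** We prescribe $z_k(t)=\varepsilon(4+\sin(\nu t+k\pi/2))$ for $k=0,\dots,3$ and real $t$, with $\nu\le1$. Then $\hat z_k(t)\in[2\varepsilon,6\varepsilon]$, and
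$$z_k(t+1)-\hat z_k(t)=\varepsilon\operatorname{Im}\big(\chi e^{\mathrm i(\nu t+k\pi/2)}\big),\qquad\chi=(1-e^{-\mathrm i\nu})(e^{\mathrm i\nu}-\alpha).$$
We have $|\chi|\ge\nu^2/2$, and $\chi=0$ at $\nu=0$. So some $\nu\le3\sqrt\delta$ gives $|\chi|=20\delta/M$. Define
$$\xi_k((t+1)/K)=M\big(1-z_k(t+1)/\hat z_k(t)\big).$$
Then (4.1) holds, and $\min_k\xi_k\le-20\delta/(6\sqrt2)<-2\delta$ at all times. Also $|\xi_k|\le10\delta$, and the first three derivatives of $\xi$ are $O(\delta\nu)$. Lemma 4.2 applies with $h=C\delta^{3/2}$ and $b=c\delta^{-3}$.

**(c)** Fix a small $\delta=\delta_0$ and then a large $a_0$. Take $b=\infty$,
$$h(a)=\frac1{a+a_0},\qquad S_l(a)=S\Big(\log(a+a_0)+\frac l2\Big),\qquad\xi_{kl}=-2\delta+40M\sqrt\delta\,S_l.$$
The conditions on $h$ and $\xi$ hold, and $|\zeta^t-\xi(t/K)|\le\delta/2$. So one entry of $\zeta^t$ is below $-\delta$ at every time.

Start from $z^{-1}=z^0$. If $\lambda=0$, then $\hat z^t/z^t\le1+\sqrt\delta$ by (4.2). If $\alpha=0$, then $\hat z^t=z^t$. In both cases,
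$$\log\frac{z^{t+1}}{z^t}\le\frac{2M\sqrt\delta}{M+\lambda}\Big(1-20\,S_l\Big(\frac{t+1}K\Big)\Big).$$

Once $a+a_0\ge ea_0$, the last full period of $S_l$ alone gives $\int_0^aS_l\ge0.3(a+a_0)/e\ge a/10$. The corresponding Riemann sum differs from this integral by $O(\log(a+a_0))$. Since $K/(M+\lambda)\in[K_0/M,K_0]$, we obtain $z^t\le Cz^0e^{-ct/K}$ with absolute constants. Hence $z^t\le h(t/K)/K_0^2$ when $z^0$ is a small absolute constant, and Lemma 4.2 applies. ∎

## 5. Application to β-NMF

### 5.1. Iteration complexity

For $\beta=1$, the correction factor for $H_{kl}$ is $\min\{1,\|W^t_{:k}\|_1/\|W^{t+1}_{:k}\|_1\}$, which has negligible cost. For $\beta>1$, it requires one more evaluation of the denominator of the MU.

**Theorem 5.1.** Consider Problem (1.3) with the splitting (1.4).

- If $\beta\in\{1,2\}$, the conclusions of Theorems 3.1 and 3.2 hold for every $X\ge0$.
- If $1<\beta<2$, the conclusion of Theorem 3.1 holds for every $X>0$.

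The constants depend only on $X$, $r$, $\beta$ and an upper bound on the initial objective value. In particular, they do not depend on $\varepsilon$.

*Proof.* We check (A1) for the variable $H_{kl}$; the case of $W$ is symmetric. Since $d_\beta(x,y)\to\infty$ as $y\to\infty$, the mass $m$ is bounded on $\mathcal R$. Clearly $D$ is nondecreasing and $D_{kl}\le m^{\beta-1}\omega$. From $Y_{il}\ge W_{ik}H_{kl}$ we get $D_{kl}\ge c\,\omega^\beta H_{kl}^{\beta-1}$, so
$$\omega^2H_{kl}/D_{kl}\le C(\omega H_{kl})^{2-\beta}\le Cm^{2-\beta}.$$

For (A2), we have $\sigma\omega\le m$ and $\sum_jx_j/\sigma_j=2r$. Each $F\in\{D,N,\omega\}$ has the form $F_{kl}=\sum_iW_{ik}\varphi_{il}(Y_{il})$. Suppose that the functions $\varphi_{il}$ are bounded and Lipschitz on the relevant range. Then $F_{kl}\le C\omega$, and along a block segment parametrized by length,
$$\sigma|F_{kl}'|+F_{kl}|\sigma'|\le C\big(\sigma\|W'_{:k}\|_1+\sigma\omega\max_i|Y'_{il}|+\omega\|H'_{k:}\|_1\big)\le C.$$
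The supposition is clear for $\beta=2$. For $\beta=1$, it holds because $Y_{il}$ is bounded below on $\mathcal R$ whenever $X_{il}>0$. This proves the first claim.

Now let $1<\beta<2$ and $X\ge x_{\min}>0$. We first show that, for a small constant $y_0$, few iterates have an entry $Y_{il}<y_0$.

Suppose that $x^t$ has such an entry and that $\sum_{k=t-1}^{t+\tau}\ell_k\le cy_0$. During these iterations, the entries of $Y$ and the numbers $W_{ik}\|H_{k:}\|_1$ vary by less than $y_0$. There are two cases.

- *Row $i$ of $Y$ sums to at most $x_{\min}/4$ at $x^t$.* Its entries stay below $x_{\min}/2$, so the ratio $N/D$ for $W_{i1}$ stays at least $2$.
- *Otherwise,* some $k$ has $W_{ik}\|H_{k:}\|_1\ge x_{\min}/(8r)$ throughout. For $H_{kl}$ we then have $\sigma N\ge x_{\min}^2(2y_0)^{\beta-2}/(8r)$ and $\sigma D\le m^\beta$. Its ratio is at least $2$ if $y_0$ is small.

In both cases one variable doubles at every iteration, which forces $\tau\le C\Lambda$. Hence at most $C\Lambda\mathcal L\le C\Lambda\sqrt T$ indices $t\in[T,2T)$ have $\min Y<y_0$.

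Discard these indices before defining $G_j$. The proof of Theorem 3.1 uses (A2) only on paths of length $O(c_1+\eta)$ that start at a remaining iterate. For small $c_1$ and $\eta$, these paths stay in the region $Y\ge y_0/2$, where the $\varphi_{il}$ are Lipschitz. The discarded indices are absorbed in the final bound. ∎

### 5.2. The local gain is at most about two

In the hyperspectral experiments of [13], MUe needs between 37 and 55 iterations to match 100 iterations of MU. Linearization suggests a reason for this factor.

Fix $W$, so that there is a single block, and take $\lambda=0$. Let $x^*>\varepsilon$ be a minimizer with a positive definite Hessian. Rescale coordinate $j$ by $\sqrt{D_j(x^*)/x_j^*}$. Up to second-order terms, the errors then obey
$$u^{t+1}=J\big(u^t+\alpha[u^t-u^{t-1}]_+\big), \tag{5.1}$$
where $J$ is symmetric and $0\preceq J\prec I$. Let $1-\gamma$ be its largest eigenvalue, which is the local rate of MU.

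**Proposition 5.2.** Let $\gamma\le1/9$. For every such $J$ and every $\alpha\in[0,1]$, recursion (5.1) has a nonzero solution $u^t=\rho^tu$ with
$$\rho\ \ge\ \rho_*:=\frac{3(1-\gamma)+\sqrt{(1-\gamma)(1-9\gamma)}}4=1-2\gamma-O(\gamma^2).$$

*Proof.* The number $\rho_*$ solves $2\rho^2=(1-\gamma)(3\rho-1)$. For $\rho\in[\rho_*,1]$, let $k=\alpha(1/\rho-1)$ and
$$\Phi(\rho)=\max_{\|y\|=1}\ \|J^{1/2}y\|^2-k\,\|[J^{1/2}y]_-\|^2.$$
Testing with both signs of a top eigenvector gives $\Phi(\rho)\ge(1-\gamma)(1-k/2)$, so $\Phi(\rho_*)\ge\rho_*$. Since $\Phi(1)<1$, some $\rho\in[\rho_*,1)$ satisfies $\Phi(\rho)=\rho$.

Let $y$ be a maximizer for this $\rho$, and put $u=J^{1/2}y\ne0$. The Lagrange condition gives $J(u+k[u]_-)=\rho u$, which is (5.1) for $u^t=\rho^tu$. ∎

The bound is attained when $\alpha=1$ and $J=(1-\gamma)uu^\top$, where $u$ is a unit vector with $\|[u]_+\|=\|[u]_-\|$. In that case (5.1) reduces to a scalar recursion with momentum $1/2$.

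## 6. Conclusion and further work

We found the worst-case complexity of multiplicative updates for every constant one-sided extrapolation parameter in $[0,1]$. The positive part in (1.2) lowers the exponent from $4$ to $8/3$, which two-sided extrapolation with a constant parameter cannot do. Combined with damping, it also makes the floor unnecessary. These gains come from entries near the boundary; at an interior minimizer of one block, the linearized gain is at most about two.

Three questions remain open: whether NMF instances of growing size attain the exponents of Theorem 4.1, whether the correction factor can be removed when $D$ varies, and how the complexity depends on $n$.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 3.3

**One block update.** Suppose that $x^{t,i}\in\mathcal S$. Since $0\le v^t\le x^t$, the segments from $x^{t,i}$ to $y^{t,i}$ and to $\bar y^{t,i}$ lie in $\mathcal R$. Since $\psi_\beta\ge\psi_{\beta-1}$, inequality (2.1) also holds with $(A,B)$ in place of $(D,N)$.

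For $j\in I_i$, abbreviate $x=x_j^t$, $\hat x=\hat x_j^t$, $x^+=x_j^{t+1}$, $A=A_j^t$, $B=B_j^t$ and $\tau=x^+/\hat x$. By block convexity and (2.1), the difference $f(x^{t,i+1})-f(x^{t,i})$ is at most the sum over $j\in I_i$ of
$$E=(A-B)(\hat x-x)+\hat x\big[A\psi_\beta(\tau)-B\psi_{\beta-1}(\tau)\big].$$

If the floor is inactive, then $B=A\tau$. If it is active, then $B\le A\tau$, and the coefficient of $B$ in $E$ is at least $x-x^+\ge0$. So we may replace $B$ by $A\tau$ in both cases. Next,
$$\tau\psi_{\beta-1}(\tau)-\psi_\beta(\tau)=\int_1^\tau(\tau-a)a^{\beta-2}da\ \ge\ \frac{(\tau-1)^2}{2\max(1,\tau)}.$$
It follows that
$$\frac EA\le\frac{(\hat x-x)(\hat x-x^+)}{\hat x}-\frac{(x^+-\hat x)^2}{2\max(\hat x,x^+)}\le\frac{(\hat x-x)^2-(x^+-x)^2}{2\max(\hat x,x^+)}.$$

If $x^+\le x$, the last denominator lies in $[2x,4x]$. If $x^+>x$, replacing it by $2x^+$ can only increase the fraction. Hence
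$$\frac EA\le\frac{(\hat x-x)^2}{2x}-\frac{[x^+-x]_+^2}{2x^+}-\frac{[x^+-x]_-^2}{4x}.$$

Put $Q_j^t=A_j^{t-1}(v_j^t)^2/(2x_j^t)$. Monotonicity of $A_j$ gives $\pi_j^tA_j^t\le A_j^{t-1}$. Therefore
$$f(x^{t,i+1})-f(x^{t,i})\le\sum_{j\in I_i}\Big(Q_j^t-Q_j^{t+1}-\frac{A_j^t[x_j^{t+1}-x_j^t]_-^2}{4x_j^t}\Big). \tag{A.1}$$

**Total length.** Since $\sum_jQ_j^0\le1$, summing (A.1) shows by induction that all $x^{t,i}$ lie in $\mathcal S$. Block convexity then gives $\Gamma_t\subseteq\mathcal R$. The same sum gives
$$\sum_{t,j}A_j^t[x_j^{t+1}-x_j^t]_-^2/x_j^t\le4L.$$

Let $\omega_j^t=\omega_j(x^{t,i})$ for $j\in I_i$. By (A1),
$$\sum_{j\in I_i}(\omega_j^t)^2x_j^t/A_j^t\le\min(L,L/\lambda)\le2L/\kappa.$$
The Cauchy–Schwarz inequality yields
$$\sum_{t<T}\sum_j\omega_j^t[x_j^{t+1}-x_j^t]_-\le C\sqrt{T/\kappa}.$$
Since $m$ is affine in each block,
$$\sum_{t<T}\sum_j\omega_j^t(x_j^{t+1}-x_j^t)=m(x^T)-m(x^0)\le L.$$
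The identity $|a|=a+2[a]_-$ now proves (3.1).

**Length of $\Gamma_t$.** It suffices to bound $\sum_{j\in I_i}\omega_jv_j^t$ at $x^{t,i}$. Just after the previous update of block $I_i$, this sum is at most the length of that update. Since $v^t\le x^t$, each later update of another block changes the sum by at most the length of that later update. So the sum is at most $\ell_{t-1}+\ell_t$.

**Complementarity.** For $j\in I_i$,
$$(\hat x_j^t-\varepsilon)|\nabla_jf(y^{t,i})|\le A_j^t|x_j^{t+1}-\hat x_j^t|\le L\kappa\,\omega_j^t|x_j^{t+1}-\hat x_j^t|.$$
When the floor is active, the first inequality uses $0\le\nabla_jf\le A_j$. By (A2), the function $\sum_{j\in I_i}(x_j-\varepsilon)|\nabla_jf(x)|$ is $(L+2L^2)$-Lipschitz with respect to length. Moving along $\Gamma_t$ from $y^{t,i}$ to $x^t$ and summing over $i$ gives (3.2). ∎

### A.2. Proof of Lemma 3.4

Let $\Gamma=\Gamma_t\cup\dots\cup\Gamma_{t'}$, which has length at most $Cc_1\delta$. For small $c_1$, we have $\sigma_j\nabla_jf\le-\delta/2$ on $\Gamma$. Hence $\sigma_jN_j\ge\delta/2$ and $\sigma_j\omega_j\ge\delta/(2L)$ there. Writing $\mu=\mu_j^{t'}$, we obtain
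$$\max\{\delta/2,\ \kappa\delta/(2L)\}\le\mu\le L^2\kappa.$$

The functions $\sigma_jA_j$ and $\sigma_jB_j$ are $L\kappa$-Lipschitz, so they vary by at most $\mu/4$ on $\Gamma$. Consequently $B_j/A_j\ge1+\gamma$ on $\Gamma$, where $\gamma=\delta/(4\mu)\le1/2$. The bounds on $\mu$ and $P$ give
$$\delta P/\sqrt{\kappa\mu}\le C\min\{\gamma P,\sqrt\gamma\}.$$
It therefore suffices to prove that $v_j^{t'+1}/x_j^{t'}\ge c\min\{\gamma P,\sqrt\gamma\}$.

If $\sigma_jA_j\le\mu/2$ at $y^{t',i}$, then the last step at least doubles $x_j$, and we are done.

Otherwise $\sigma_jA_j\ge\mu/4$ on $\Gamma$, so $\log A_j$ is $(C/\delta)$-Lipschitz there. For small $c_1$,
$$\sum_{k=t+1}^{t'}\big|\log A_j(\bar y^{k,i})-\log A_j^{k-1}\big|\le1.$$
Also $(1-\theta)^{P-1}\ge1/e$. The product of the factors $\alpha_k\pi_j^k\le1$ over $t<k\le t'$ is thus at least $e^{-2}$.

For $t\le k\le t'$, the entry increases, and
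$$v_j^{k+1}\ge\gamma x_j^k+\alpha_k\pi_j^kv_j^k.$$
For $t<k\le t'$ and $1\le p\le P$, this implies
$$v_j^{t'+1}\ge e^{-2}v_j^k\qquad\text{and}\qquad v_j^{t'+1}\ge e^{-2}\gamma p\,x_j^{t'-p+1}.$$
Therefore
$$x_j^{t'}=x_j^{t'-p+1}+\sum_{k=t'-p+2}^{t'}v_j^k\le e^2\Big(\frac1{\gamma p}+p\Big)v_j^{t'+1}.$$
Taking $p=\min\{P,\lceil\gamma^{-1/2}\rceil\}$ completes the proof. ∎

### A.3. Proof of Lemma 4.2

We use two classical theorems.

- **Assouad's embedding [4].** There are absolute constants $q,C$ and a map $\mathcal E:\mathbb R\to\mathbb R^q$ with $\mathcal E(0)=0$ and
$$|a-a'|^{1/2}\le\|\mathcal E(a)-\mathcal E(a')\|\le C|a-a'|^{1/2}.$$
- **Whitney's extension [20, Chapter VI].** Let $\phi$ and $F$ be given on a bounded subset of $\mathbb R^p$. Suppose that, for all $x,y$ in this subset,
$$\|F(x)-F(y)\|\le\nu\|x-y\|,\qquad|\phi(x)-\phi(y)-\langle F(y),x-y\rangle|\le\nu\|x-y\|^2.$$
Then $\phi$ extends to $\mathbb R^p$ with a $C_p\nu$-Lipschitz gradient that equals $F$ on the subset.

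**Step 1: the objective.** Let $p=q+6$. The two blocks are $u\in\mathbb R^p$ and $(w,z)\in\mathbb R^p\times\mathbb R^4$. We take
$$f=\phi(u)+\tfrac12\|u-w\|^2+\sum_{k=1}^4z_k(u_k-1)+\|[u-2]_+\|^2+\|[z-1]_+\|^2.$$
The function $\phi$, chosen in Step 3, has a $1$-Lipschitz gradient and satisfies $|\phi|,\|\nabla\phi\|\le1$ at some point of $[1/2,3/2]^p$.

Every such $f$ is convex in each block, and is coercive on the orthant uniformly in $\phi$. So $\mathcal R$ and the gradients on $\mathcal R$ are uniformly bounded.

Let $D_j=w_j$ for the entries of $w$, and $D_j=M$ for the other entries. By (2.2), Assumption 2.3 holds with absolute constants $M$ and $L$. From now on $M$ is fixed, and the constants below do not depend on $K_0$.

**Step 2: a long curve.** Convolve $a\mapsto\mathcal E(\int_0^ah^2)$ with a fixed smooth probability density on $[-1,1]$, and call the result $\bar{\mathcal E}$. The smoothing error and the first three derivatives of $\bar{\mathcal E}$ are $O(h)$. For a large absolute constant $R$, put
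$$w(a)=1+\big(\xi(a),\ \bar{\mathcal E}(a),\ h(a)\cos(a/R),\ h(a)\sin(a/R)\big).$$
Choose $c_0\le1/(2R)$ so small that $\|w-1\|_\infty\le1/4$. For $a<a'$, define
$$\varrho^2=\min\{1,a'-a\}\int_a^{a'}h^2,\qquad\text{so that}\qquad\varrho\ge\tfrac12h(a)\min\{1,a'-a\}.$$
We claim that
$$\|w(a')-w(a)\|\ge c\varrho. \tag{A.2}$$
If $a'-a\le R$, the last two coordinates are at distance at least $h(a)\sin((a'-a)/R)$, which suffices. If $a'-a\ge R$, then $\varrho\ge\sqrt R\,h(a)/2$ dominates the smoothing error, and the claim follows from Assouad's lower bound.

**Step 3: interpolation.** Let the superscripts $\pm$ denote a shift of the argument by $\pm1/K$. Let $\mathcal P$ be the positive part or the identity, according to the method. Interpolate the values $z(t/K)=z^t$ linearly, and define on $[0,b]$
$$u=w+\lambda\,\frac{w-w^-}{w^-},\qquad\hat u=u+\alpha\,\mathcal P(u-u^-),$$
$$F=(M+\lambda)\Big(1-\frac{u^+}{\hat u}\Big)-(\hat u-w)-(z,0).$$

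The function $u-w$ and its first two derivatives are $O(h/K_0)$. Hence $u^\pm-u$ and $\hat u-u$, together with their first derivatives, are $O(h/K)$ almost everywhere.

Also $z$ and $z'$ are $O(h/K_0)$. For $\lambda=0$ this follows from $z^t\le h/K_0^2$. For $\alpha=0$ we use in addition that $|z^{t+1}-z^t|\le z^t/\kappa$. Since $(M+\lambda)/K\le M/K_0$, we conclude that
$$\|\hat u-w\|+\|\hat u'-w'\|+\|F\|+\|F'\|\le Ch/K_0. \tag{A.3}$$

For large $K_0$, inequality (A.2) therefore holds for $\hat u$ as well. In particular $\hat u$ is injective, and we may define
$$\phi(\hat u(a))=\int_0^a\langle F,\hat u'\rangle.$$
Let $a<a'$ and $d=\|\hat u(a')-\hat u(a)\|\ge c\varrho$. By (A.3), $\|F(a')-F(a)\|\le Cd/K_0$. For $a^*\in\{a,a'\}$,
$$\Big|\int_a^{a'}\langle F-F(a^*),\hat u'\rangle\Big|\le\frac C{K_0}\times\begin{cases}h(a)^2(a'-a)^2&\text{if }a'-a\le1,\\[2pt]\int_a^{a'}h^2+h(a)\,d&\text{otherwise.}\end{cases}$$
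In both cases this is at most $Cd^2/K_0$. For a large absolute $K_0$, Whitney's theorem provides a function $\phi$ as required in Step 1, with $\nabla\phi(\hat u(a))=F(a)$.

**Step 4: the iterates.** Initialize at the values of $(u,w,z)$ at $a=-1/K$ and $a=0$. If $\alpha=0$, take $x^{-1}=x^0$ instead. These initial points are admissible for large $K_0$.

We show by induction that $x^t=(u,w,z)(t/K)$. The correction factors for $u$ and $z$ equal one. At $(\hat u,w,z)$, the gradient with respect to $u$ is $(M+\lambda)(1-u^+/\hat u)$, so the update of $u$ returns $u^+$.

The update of $w$ returns $\hat w(u^++\lambda)/(\hat w+\lambda)$. If $\lambda=0$, this is $u^+=w^+$. If $\alpha=0$, then $\hat w=w$, and it is $w^+$ by the definition of $u$.

Finally, the partial derivatives with respect to $z$ are the first four entries of $u-1$. These equal $\zeta^t$ at $a=t/K$, so the update of $z$ is (4.1). ∎
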